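# How Round Can a Unit Force Be? A $\sqrt d$ Trade-off in Strategyproof Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Licchavi gives each user one unit of force on a shared model, and measures this force in the $\ell_\infty$ norm. In dimension $d$, some opinions thus pull $\sqrt d$ times harder than others. We ask whether incentives make this imbalance necessary, and answer the question for all norm penalties. The multiplicative gain from lying is bounded if and only if the norm is polyhedral. Moreover, among norms with gain at most $\gamma\le\sqrt d$, the least possible imbalance is $\sqrt d/\gamma$, up to a factor $O(\log 2\gamma)$. Tolerating a constant gain therefore improves on Licchavi by only a constant factor. Sums of sorted $\ell_1$ norms attain the entire trade-off.

## 1 Introduction

A model trained on user-generated data is in effect the outcome of a vote. One would like this vote to weigh users equally, and to give them little reason to lie. Farhadkhani, Guerraoui, Hoang and Serena [FGHS21] designed Licchavi with both goals in mind. It ties each personal model to a global model through a smoothed $\ell_1$ penalty, so that every user pulls on the global model with a force chosen from the same cube.

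But a cube is far from round. A user who objects to one parameter pulls towards their own model with strength $1$. A user who objects a little to all $d$ parameters pulls with strength $\sqrt d$. With a million parameters, the second user counts a thousand times more than the first. The Euclidean penalty removes this imbalance. However, it leads to the geometric median, against which a liar can gain an arbitrarily large factor [EFGH23].

In this paper, we ask what lies between these extremes. *If lying is allowed to pay by a factor $\gamma$, how round can the set of forces be?* We study mean estimation, where local losses have no preferred direction. Any incentive to lie is then due to the penalty alone. Our negative results extend at once to any larger class of local losses.

**Contributions.** We first determine which norms offer a guarantee at all. The gain from manipulating the global model is bounded exactly for polyhedral norms. The gain from manipulating another user's model is bounded exactly for weighted $\ell_1$ norms in an orthonormal basis (Theorem 1). Among norms that treat all coordinates and signs alike, the gain jumps from $1$ to at least $\sqrt d/2$ as soon as one leaves $\ell_1$, and this order is sharp (Theorem 2).

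Our main result concerns the *anisotropy* of a norm, which is the ratio of its strongest pull to its weakest. For $1\le\gamma\le\sqrt d$, the infimum $A_d(\gamma)$ of the anisotropy over norms with gain at most $\gamma$ satisfies
$$\frac{\sqrt d}{400\,\gamma\log_2(2\gamma)}\;\le\;A_d(\gamma)\;\le\;\frac{5\sqrt d\,\log_2(2\gamma)}{\gamma}$$
(Theorems 3 and 4). In particular, $A_d(d^{c})=d^{1/2-c+o(1)}$ for all $c\in[0,1/2]$.

**Related work.** The closest work is [FGHS21], which proves strategyproofness for a coordinate-wise penalty with separable losses. We borrow its reduced losses, its model attacks and its two notions of strategyproofness. El-Mhamdi et al. [EFGH23] prove that the geometric median has unbounded gain, and interpret $\ell_p$ penalties as $\ell_q$ unit forces. Duan and Wang [DW23] study the statistical merits of the Euclidean penalty.

Exact strategyproofness is known to be rigid. Under natural axioms, it forces coordinate-wise rules in the plane [KR84] and, by a recent theorem of Jia, in every dimension [Jia26]. Other work bounds the social cost of exactly strategyproof rules [GJ25, HPM+26]. These results do not constrain rules that allow a gain $\gamma>1$. For norm penalties, we show that the resulting anisotropy persists at every constant $\gamma$, and we find the rate at which it disappears.

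Several of our tools have precedents. Lemma 2 resembles the $\delta$-distance property from linear programming [BR13]. The finiteness argument in Theorem 1 is a version of known bounds on weighted projections [Ste89, FS01]. Lemma 5 is a form of column subset selection [BDM14], which we prove by the barrier method of [BSS12]. Sorted $\ell_1$ norms are the penalties of SLOPE [BBS+15], and their faces are described in [ST22].

**Structure of the paper.** Section 2 defines the model. Section 3 classifies the norms with bounded gain. Section 4 establishes the trade-off, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Licchavi with an arbitrary norm

We write $\|\cdot\|$ for the Euclidean norm and $P_V$ for the orthogonal projection onto a subspace $V$. Fix a norm $h$ on $\mathbb R^d$. Its *force set* is the dual unit ball $B=\partial h(0)$. Thus $h(x)=\max_{p\in B}\langle p,x\rangle$, and $\partial h(x)$ is the face of $B$ where this maximum is attained. Let $\Pi$ be the Euclidean projection onto $B$.

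A strategic user $s$ reports a model $\theta\in\mathbb R^d$. Every other user $n$ holds a dataset with mean $a_n\in\mathbb R^d$ and weight $m_n>0$. The algorithm minimizes
$$h(\theta-\rho)+\sum_{n\ne s}\Big(\frac{m_n}{2}\|\theta_n-a_n\|^2+h(\theta_n-\rho)\Big)$$
over the global model $\rho$ and the personal models $\theta_n$. We denote by $\rho(\theta)$ the optimal global model of least Euclidean norm. For $h=\|\cdot\|_1$, this is unsmoothed Licchavi under model attack.

Put $b_n=-m_na_n$. Given $\rho$, the optimal personal model is
$$\theta_n=a_n+p_n(\rho)/m_n,\qquad\text{where}\quad p_n(\rho)=\Pi(b_n+m_n\rho).\tag{1}$$
Minimizing over the personal models leaves $h(\theta-\rho)+\mathcal R(\rho)$. The reduced loss $\mathcal R$ is a sum of Moreau envelopes, and $\nabla\mathcal R=\sum_{n\neq s}p_n$. Hence $\rho$ is optimal if and only if
$$\nabla\mathcal R(\rho)\in\partial h(\theta-\rho).\tag{2}$$

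If some $b_n+m_n\rho$ is interior to $B$ at an optimum, then $\mathcal R$ is strictly convex nearby and the optimum is unique. This happens in all our counterexamples, which therefore do not depend on tie-breaking. They also survive replacing $h$ by convex smoothings that converge to it uniformly, since the minimizers then converge. Our positive results concern the unsmoothed penalty.

## 3 Strategyproofness

### 3.1 How much can a liar gain?

**Definition 1.** $\mathrm{Gain}(h)$ is the least $\gamma\ge1$ such that, for any number of other users, any datasets, any preferred model $\theta^\dagger$ and any report $\theta^\spadesuit$,
$$\|\rho(\theta^\dagger)-\theta^\dagger\|\le\gamma\,\|\rho(\theta^\spadesuit)-\theta^\dagger\|.$$
It is infinite if there is no such $\gamma$. The *user-targeted gain* is defined likewise, with the personal model $\theta_t$ of any user $t\neq s$ in place of $\rho$.

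In the terminology of [FGHS21], a gain of at most $1+\alpha$ is $\alpha$-strategyproofness under model attack.

### 3.2 Main results

Call $B$ a *box* if it is a product of intervals in some orthonormal basis. Equivalently, $h$ is a weighted $\ell_1$ norm in that basis.

**Theorem 1.** *$\mathrm{Gain}(h)$ is finite if and only if $B$ is a polytope, and equals $1$ if and only if $B$ is a box. The user-targeted gain is $1$ if $B$ is a box, and is infinite otherwise.*

**Theorem 2.** *Suppose $h$ is invariant under permutations and sign changes of the coordinates, and is not a multiple of $\|\cdot\|_1$. Then $\mathrm{Gain}(h)\ge\sqrt d/2$. For $d\geq2$, some such norms have gain at most $\sqrt{3d}$.*

In the rest of this section, $B$ is a polytope. A *face space* is the linear space parallel to a nonempty face of $B$. An *edge direction* is a unit vector parallel to an edge. A *flat* is the orthogonal complement of a span of edge directions, so $\mathbb R^d$ itself is a flat.

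### 3.3 Attacks along edges

**Lemma 1.** *Let $x\ne0$, and let $V$ be the face space of $\partial h(x)$. If $U$ is spanned by edge directions and $U+V=\mathbb R^d$, then $\|x\|\le\mathrm{Gain}(h)\,\|P_Ux\|$.*

*Sketch of proof.* Two users whose forces lie on opposite edges cancel out, except that they resist motion along that edge. Such pairs can make the model stiff along $U$ and nearly free along $U^\perp$. An honest user who prefers a small multiple of $x$ then obtains $0$, while a liar nearly obtains its projection onto $U^\perp$. See Appendix A. ∎

It follows that no edge can be almost parallel to a facet without being exactly parallel. The same holds after projecting $B$ onto a flat.

**Lemma 2.** *Let $W\neq\{0\}$ be a flat, and let $f\in W$ be a unit facet normal of $P_WB$. For every edge direction $u$ of $B$,*
$$\langle f,u\rangle=0\qquad\text{or}\qquad|\langle f,u\rangle|\ge\|P_Wu\|/\mathrm{Gain}(h).$$

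### 3.4 Reduction to linear systems

Call a matrix *admissible* if it has the form $S=\lambda I+\sum_nm_nP_{V_n}$, where $\lambda,m_n>0$ and the $V_n$ are face spaces.

**Lemma 3.** *Let $K\geq1$. Suppose that $\|v\|\le K\|P_Vv\|$ whenever $V$ is a face space, $S$ is admissible and $Sv\in V$. Then $\mathrm{Gain}(h)\le K$.*

We apply this to the *sorted $\ell_1$ norms* $h_w(x)=\sum_jw_j|x|_{(j)}$. Here $w_1\ge\dots\ge w_d>0$, and $|x|_{(1)}\ge\dots\ge|x|_{(d)}$ are the magnitudes of the coordinates.

**Lemma 4.** *If $w$ takes $k$ distinct values, then $\mathrm{Gain}(h_w)\le\sqrt{(2k-1)d}$.*

*Sketch of proof.* Admissible matrices are Laplacians of signed graphs plus a positive diagonal, so they obey a maximum principle. If $Sv\in V$, then every level between $0$ and $\|v\|_\infty$ must be crossed within one of at most $k$ groups of coordinates determined by $V$. This bounds $\|v\|_\infty$ in terms of $\|P_Vv\|$. See Appendix B. ∎

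Theorems 1 and 2 are proved in Appendix C.

## 4 The price of isotropy

### 4.1 Anisotropy

Suppose that $\theta_n-\rho$ is a positive multiple of a unit vector $e$. User $n$ then exerts a force in $\partial h(e)$, whose component towards their own model is exactly $h(e)$.

**Definition 2.** Let $h_{\min}$, $\bar h$ and $h_{\max}$ be the minimum, mean and maximum of $h$ on the Euclidean unit sphere. We set $\mathrm{Aniso}(h)=h_{\max}/h_{\min}$.

This ratio also governs personalization. By (1), user $n$ adopts every global model within distance $h_{\min}/m_n$ of $a_n$. In exchange, the other users can drag $\theta_n$ up to a distance $h_{\max}/m_n$ from $a_n$.

### 4.2 Main results

Polytopes approximate the ball arbitrarily well, so Theorem 1 leaves room for a nearly round norm with a small gain. Our main theorem rules this out. It shows that the weakest pull is small even compared with the average pull.

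**Theorem 3.** *Every norm $h$ on $\mathbb R^d$ with finite gain $G$ satisfies*
$$\mathrm{Aniso}(h)\ge\frac{\bar h}{h_{\min}}\ge\frac{\sqrt d}{400\,G\log_2(2G)}.$$

**Theorem 4.** *For every $1\le\gamma\le\sqrt d$, there is an explicit norm $h$ on $\mathbb R^d$ with*
$$\mathrm{Gain}(h)\le\gamma\qquad\text{and}\qquad\mathrm{Aniso}(h)\le\frac{5\sqrt d\,\log_2(2\gamma)}{\gamma}.$$

### 4.3 Proof sketch of the negative result

Suppose first that $B$ has orthonormal edge directions $u_1,\dots,u_d$. By Lemma 2, every unit facet normal $f$ satisfies
$$\sum_j|\langle f,u_j\rangle|\le G\sum_j\langle f,u_j\rangle^2=G.$$
So $B$ contains the cube with vertices $\frac{h_{\min}}G\sum_j\pm u_j$, which forces $\mathrm{Aniso}(h)\ge\sqrt d/G$.

In general, edge directions may be strongly correlated. The following lemma removes the correlations by projecting along a few of them.

**Lemma 5.** *Let $y_1,\dots,y_n$ be unit vectors in a Euclidean space, and let $k\ge0$ be an integer. One can choose at most $k$ of them so that every $x$ orthogonal to the chosen vectors satisfies $\sum_{j=1}^n\langle y_j,x\rangle^2\le\frac{2n}{k+2}\|x\|^2$.*

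The projection might shorten most of the remaining vectors. But in that case, renormalizing them multiplies their determinant by $2^{\Omega(d)}$. We can start from a determinant of at least $G^{-d}$, so this happens only $O(\log 2G)$ times. The cube argument then applies within a flat. Appendix D gives the full proof.

### 4.4 Proof sketch of the positive result

The sorted $\ell_1$ norm with weights $j^{-1/2}$ is classically within a factor $O(\sqrt{\log d})$ of the Euclidean norm. Rounding the weights to powers of two preserves this, and leaves only $O(\log d)$ distinct values. By Lemma 4, the gain is then $O(\sqrt{d\log d})$. Summing such norms over blocks of coordinates interpolates between this norm and $\ell_1$. See Appendix E.

## 5 Conclusion

Up to a constant factor, the $\sqrt d$ imbalance of Licchavi is shared by every norm penalty with constant gain. Reducing the imbalance by a given factor multiplies the gain by about the same factor, and gives up all guarantees against attacks on personal models.

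Two questions remain open. Our bounds on $A_d(\gamma)$ differ by a factor $O(\log^22\gamma)$. We also do not know whether a norm with *constant* anisotropy can have a gain polynomial in $d$.

# Appendix

We specify a user by the pair $(m_n,b_n)$. For a face $F$ of a polytope $B$, let $N(F)=\{x:F\subseteq\partial h(x)\}$. This polyhedral cone spans the orthogonal complement of the face space of $F$.

## A Attacks along edges

**Proof of Lemma 1.** Let $u_1,\dots,u_k$ be edge directions spanning $U$. For each $j$, take an edge $E_j$ parallel to $u_j$, its midpoint $c_j$, and a point $\nu_j$ in the relative interior of $N(E_j)$. For all small $z$,
$$\Pi\big(\pm(c_j+\nu_j)+z\big)=\pm c_j+u_ju_j^Tz.$$
Let $q$ lie in the relative interior of $\partial h(x)$. Introduce the users $(\frac12,\pm(c_j+\nu_j))$ for all $j$, and two users $(\frac\varepsilon2,\frac q2)$. Since $q/2$ is interior to $B$, near $\rho=0$ we have
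$$\nabla\mathcal R(\rho)=q+S_\varepsilon\rho,\qquad S_\varepsilon=\varepsilon I+\sum_ju_ju_j^T.$$
By (2), $\rho(\tau x)=0$ for every $\tau>0$.

Let $y=x-P_Ux$, so that $S_\varepsilon y=\varepsilon y$. Since $U^\perp\cap V^\perp=\{0\}$, the quadratic form $S_0$ is positive definite on $V^\perp$. Hence the equation $P_{V^\perp}S_\varepsilon z=-\varepsilon P_{V^\perp}y$ has a solution $z_\varepsilon\in V^\perp$ of norm $O(\varepsilon)$. The vector $y_\varepsilon=y+z_\varepsilon$ satisfies $S_\varepsilon y_\varepsilon\in V$. For small $\tau>0$, it follows that
$$\nabla\mathcal R(\tau y_\varepsilon)=q+\tau S_\varepsilon y_\varepsilon\in\partial h(x)\subseteq\partial h(0).$$
By (2), $\rho(\tau y_\varepsilon)=\tau y_\varepsilon$. Taking $\theta^\dagger=\tau x$ and $\theta^\spadesuit=\tau y_\varepsilon$ gives $\|x\|\le\mathrm{Gain}(h)\|x-y_\varepsilon\|$. Now let $\varepsilon\to0$. ∎

**Proof of Lemma 2.** Let $V$ be the face space of $\partial h(f)$. The facet of $P_WB$ with outer normal $f$ is $P_W\partial h(f)$. Thus $P_WV=W\cap f^\perp$, and so $V+W^\perp=f^\perp$.

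Suppose $\langle f,u\rangle\ne0$. Then $U=W^\perp+\mathbb Ru$ is spanned by edge directions, and $U+V=\mathbb R^d$. As $U$ is the orthogonal sum of $W^\perp$ and $\mathbb RP_Wu$, we have $\|P_Uf\|=|\langle f,u\rangle|/\|P_Wu\|$. Apply Lemma 1 with $x=f$. ∎

## B Upper bounds on the gain

Let $\rho_\lambda(\theta)$ be the unique optimal global model after adding $\frac\lambda2\|\rho\|^2$ to the loss. As $\lambda\downarrow0$, it converges to the least-norm minimizer $\rho(\theta)$. It therefore suffices to prove upper bounds for $\rho_\lambda$.

**Proof of Lemma 3.** Fix the other users and $\lambda>0$. We have $\rho=\rho_\lambda(\theta)$ if and only if there are faces $F,F_n$ and points $p_n\in F_n$ such that
$$b_n+m_n\rho-p_n\in N(F_n),\qquad\lambda\rho+\sum_np_n\in F,\qquad\theta-\rho\in N(F).$$
For fixed faces, these are linear constraints on $(\theta,\rho,(p_n)_n)$, so the feasible $\theta$ form a polyhedron. Finitely many such polyhedra cover $\mathbb R^d$.

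Take two reports in the same polyhedron, and write $\Delta$ for differences between the two solutions. Let $V,V_n$ be the face spaces of $F,F_n$. The three constraints give, in turn,
$$\Delta p_n=m_nP_{V_n}\Delta\rho,\qquad S\Delta\rho\in V,\qquad P_V\Delta\rho=P_V\Delta\theta,$$
where $S=\lambda I+\sum_nm_nP_{V_n}$. By hypothesis, $\|P_{V^\perp}\Delta\rho\|\le\sqrt{K^2-1}\,\|P_V\Delta\theta\|$. By Cauchy–Schwarz,
$$\|\Delta\theta-\Delta\rho\|\le\|P_{V^\perp}\Delta\theta\|+\sqrt{K^2-1}\,\|P_V\Delta\theta\|\le K\|\Delta\theta\|.$$
Any segment splits into finitely many segments, each within one polyhedron. So $\theta\mapsto\theta-\rho_\lambda(\theta)$ is $K$-Lipschitz on $\mathbb R^d$.

Finally, let $\rho'=\rho_\lambda(\theta^\spadesuit)$. Then $\lambda\rho'+\nabla\mathcal R(\rho')\in B=\partial h(0)$, so $\rho_\lambda(\rho')=\rho'$. The Lipschitz map thus vanishes at $\rho'$, which gives $\|\theta^\dagger-\rho_\lambda(\theta^\dagger)\|\le K\|\theta^\dagger-\rho'\|$. ∎

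**Proof of Lemma 4.** *Face spaces.* The force set of $h_w$ is the convex hull of the signed permutations of $w$. Given $x$, group the indices by the value of $|x_i|$. Let $I_0$ be the group where $x_i=0$, and put $\sigma_i=\operatorname{sgn}x_i$. A signed permutation of $w$ maximizes $\langle\cdot,x\rangle$ exactly when it gives each group its consecutive range of weights, in any order, with signs $\sigma_i$ outside $I_0$.

Hence the face space $V$ of $\partial h_w(x)$ is the orthogonal sum of $\mathbb R^{I_0}$ and the spaces $\{y\in\mathbb R^I:\sum_{i\in I}\sigma_iy_i=0\}$. Here $I$ ranges over the other groups whose weights are not all equal, and there are at most $k-1$ of these. Consequently,
$$\langle z,P_Vv\rangle=\sum_{i\in I_0}z_iv_i+\sum_I\frac1{|I|}\sum_{\substack{i,j\in I\\i<j}}(\sigma_iz_i-\sigma_jz_j)(\sigma_iv_i-\sigma_jv_j).\tag{3}$$

*Maximum principle.* Let $S$ be admissible and $Sv\in V$. For $\tau>0$, let $\phi_\tau(a)=\operatorname{sgn}(a)\mathbf 1[|a|>\tau]$ and $z_i=\phi_\tau(v_i)$. Since $\phi_\tau$ is odd and nondecreasing, (3) is nonnegative for every face space. For $\tau<\|v\|_\infty$, we obtain $\langle z,Sv\rangle\ge\lambda\langle z,v\rangle>0$. Thus $z\notin V^\perp$. This means that $z$ is nonzero on $I_0$, or that $\sigma_iz_i$ is nonconstant on some group $I$.

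Let $\mu=\max_{i\in I_0}|v_i|$, with $\mu=0$ if $I_0$ is empty. Let $\alpha_I$ and $\beta_I$ be the minimum and maximum of $\sigma_iv_i$ on $I$. We have shown that, for all $\tau>0$,
$$\mathbf 1[\tau<\|v\|_\infty]\le\phi_\tau(\mu)+\sum_I\big(\phi_\tau(\beta_I)-\phi_\tau(\alpha_I)\big).$$
Since $\int_0^\infty\phi_\tau(a)\,d\tau=a$, integration gives $\|v\|_\infty\le\mu+\sum_I(\beta_I-\alpha_I)$. On the other hand,
$$\|P_Vv\|^2\ge\mu^2+\tfrac12\sum_I(\beta_I-\alpha_I)^2.$$
By Cauchy–Schwarz, $\|v\|_\infty\le\sqrt{2k-1}\,\|P_Vv\|$. Lemma 3 therefore applies with $K=\sqrt{(2k-1)d}$. ∎

## C Classification of norms

### C.1 Proof of Theorem 1

*Polytopes have finite gain.* We verify the hypothesis of Lemma 3. Write an admissible matrix as $S=\sum_{n\ge0}m_nP_{V_n}$, with $V_0=\mathbb R^d$, and suppose $Sv\in V$. Let $L\ne\mathbb R^d$ be a sum of face spaces that contains $V$, and put $x=P_{L^\perp}v$. Then
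$$0=\langle x,Sv\rangle=\sum_{n:\,V_n\not\subseteq L}m_n\langle P_{V_n}x,\;x+P_Lv\rangle.$$
The sum is nonempty, so some term is nonpositive. For that $n$, we have $\|P_{V_n}x\|\le\|P_Lv\|$.

Let $L'=L+V_n$. The map $P_{V_n}$ is injective on $L'\cap L^\perp$, a space that contains $P_{L'}x$. There are finitely many pairs $(L,V_n)$, so $\|P_{L'}x\|\le C\|P_{V_n}x\|$ for a constant $C$ depending only on $B$. Hence $\|P_{L'}v\|\le(1+C)\|P_Lv\|$. Starting from $L=V$, we reach $\mathbb R^d$ in at most $d$ steps. Thus $\mathrm{Gain}(h)\le(1+C)^d$.

*Boxes have both gains equal to 1.* We follow the one-dimensional argument of [FGHS21]. The problem splits over the axes of the box. On an axis with force interval $[-w,w]$, the map $\rho_\lambda$ clips the report to the interval $\{\rho:|\mathcal R'(\rho)+\lambda\rho|\le w\}$. By (1), $\theta_t$ is obtained by clipping again. A composition of clips is a clip, so it returns the point of its range nearest to the report. Honesty is thus optimal on every axis, for both targets.

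*Two normals at an acute angle.* Call $p\in\partial B$ *smooth* if it has a unique outer unit normal $\nu_p$. A convex body is the intersection of its supporting half-spaces at smooth points [Roc70, Theorem 18.8].

Suppose $B$ is not a box. The normals $\nu_p$ are then not all pairwise parallel or orthogonal. Since $B=-B$, there are smooth points $p,q$ whose normals form an angle $\varphi\in(0,\pi/2)$. If $B$ is not a polytope, there are infinitely many normals, and $\varphi$ can be taken arbitrarily small.

*The global attack.* The points $c=(q+p)/2$ and $c'=(q-p)/2$ are interior to $B$, since a supporting hyperplane at either would force $\nu_q=\pm\nu_p$. Take two users $(1,c)$ and $(\varepsilon,c')$. For $\tau>0$, set
$$\theta^\dagger=\tau\nu_q,\qquad\theta^\spadesuit=\tau\cos(\varphi)\,\nu_p-c'.$$
As $\nabla\mathcal R(0)=q$, we have $\rho(\theta^\dagger)=0$. For $\varepsilon$ small enough given $\tau$,
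$$\nabla\mathcal R(\theta^\spadesuit)=p+c'+\varepsilon\theta^\spadesuit=c+\varepsilon\theta^\spadesuit\in B,$$
so $\rho(\theta^\spadesuit)=\theta^\spadesuit$. The gain is therefore at least $\tau/(\tau\sin\varphi+\|c'\|)$. Letting $\tau\to\infty$ gives $\mathrm{Gain}(h)\ge1/\sin\varphi>1$. If $B$ is not a polytope, letting $\varphi\to0$ shows that the gain is infinite.

*The user-targeted attack.* Let $z=\nu_q-2\nu_p/\cos\varphi$, so that $\langle z,\nu_q\rangle=-1$. Since $q$ is smooth, we can fix $\tau>0$ such that both $q+\tau z$ and $\tau z$ are interior to $B$. Set $\theta^\dagger=\tau\nu_q$ and $\theta^\spadesuit=\tau z$.

Let the target user be $(\varepsilon,-p-\varepsilon\theta^\dagger)$. By (1),
$$\theta_t-\theta^\dagger=\big(p+p_t(\rho)\big)/\varepsilon.$$
We have $p_t(\theta^\spadesuit)=-p$, because $\theta^\spadesuit-\theta^\dagger$ is an outer normal at $-p$. The vector $-\theta^\dagger$ is not an outer normal there, so $0<\|p+p_t(0)\|\le\varepsilon\tau$.

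Add three users $\big(\frac13,\frac13(q-p_t(0))\big)$. For $\rho\in\{0,\theta^\spadesuit\}$, the point $\frac13(q-p_t(0)+\rho)$ is interior to $B$, as it averages three points of $B$ of which one is interior. Hence $\nabla\mathcal R(0)=q$ and, for small $\varepsilon$,
$$\nabla\mathcal R(\theta^\spadesuit)=q+\tau z-\big(p+p_t(0)\big)\in B.$$
Honesty thus yields $\rho=0$ and $\theta_t\ne\theta^\dagger$. Lying yields $\rho=\theta^\spadesuit$ and $\theta_t=\theta^\dagger$. The user-targeted gain is infinite. ∎

### C.2 Proof of Theorem 2

By Theorem 1, we may assume that $B$ is a polytope. Let $f$ be a unit facet normal with the largest number $k$ of nonzero coordinates. We claim that some edge direction $u$ has at least $d-k+1$ nonzero coordinates. This is clear if $k=d$, so suppose $k<d$.

By symmetry, whether $p\in B$ depends only on $|p|_{(1)},\dots,|p|_{(k)}$. Every vertex $p$ therefore satisfies $|p|_{(d)}=|p|_{(k)}$, since otherwise its smallest coordinate could be perturbed both ways within $B$. So the minimum magnitude $\mu(p)=|p|_{(d)}$ is attained on at least $d-k+1$ coordinates.

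The face space of $\partial h(\mathbf 1)$ is a permutation-invariant subspace of $\mathbf 1^\perp$, hence is $\{0\}$ or $\mathbf 1^\perp$. The latter would give $k=d$. So this face is a vertex $c\mathbf 1$, and $\|p\|_1\le cd$ on $B$. If all vertices had $\mu(p)=c$, then $B$ would be $[-c,c]^d$, which is excluded. As the graph of $B$ is connected, some edge $[p,p']$ has $\mu(p)<\mu(p')$. Its direction is nonzero wherever $|p_i|=\mu(p)$, which proves the claim.

Signed permutations preserve both facet normals and edge directions. We may thus assume $f_1\ge\dots\ge f_d\ge0$ and $0\le u_1\le\dots\le u_d$. Then $f_ku_k>0$, while
$$f_iu_i\le\frac1{\sqrt{i(d+1-i)}}\le\frac1{\sqrt d}\qquad\text{for all }i.$$
Flip the signs of $u$ one at a time. The product $\langle f,u\rangle$ goes from positive to negative in steps of at most $2/\sqrt d$, so at some point it lies in $(0,2/\sqrt d\,]$. Lemma 2 with $W=\mathbb R^d$ gives $\mathrm{Gain}(h)\ge\sqrt d/2$.

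Finally, $\|\cdot\|_1+\|\cdot\|_\infty$ is a sorted $\ell_1$ norm with two distinct weights. By Lemma 4, its gain is at most $\sqrt{3d}$. ∎

## D Proof of the lower bound on anisotropy

### D.1 Proof of Lemma 5

Let $M=\frac1n\sum_jy_jy_j^T$. For a subspace $L$, let $M_L$ be the compression of $M$ to $L$, with eigenvalues $\lambda_i$. When $\beta\lambda_i<1$ for all $i$, define
$$\Phi(L,\beta)=\operatorname{tr}\big(M_L(I-\beta M_L)^{-1}\big)=\sum_i\mu_i,\qquad\mu_i=\frac{\lambda_i}{1-\beta\lambda_i}.$$
For the whole space and $\beta=0$, we have $\Phi=1$. We show that $\beta$ can be increased by $1/2$ while keeping $\Phi\le1$, by intersecting $L$ with at most one hyperplane $y_j^\perp$. After $k$ steps, $\mu_i\le1$ reads $\lambda_i\le2/(k+2)$, which is the lemma.

Suppose $\Phi(L,\beta)\le1$, and let $\beta'=\beta+\frac12$. If $M_L=0$, there is nothing to do. Otherwise, note that $1-\beta'\lambda_i=(1-\beta\lambda_i)(1-\mu_i/2)>0$. The new terms are $\mu_i'=\mu_i/(1-\mu_i/2)$. They satisfy $\mu_i'\le2\mu_i$ and $\mu_i'-\mu_i=\mu_i\mu_i'/2\le\mu_i'^2/2$. Hence
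$$\sum_i\mu_i'\le2\qquad\text{and}\qquad\Phi(L,\beta')\le1+\tfrac12\sum_i\mu_i'^2.$$

Let $Y=(I-\beta'M_L)^{-1}$ on $L$, and let $z_j=P_Ly_j$. If $z_j\ne0$, the compression of $I-\beta'M_L$ to $L\cap y_j^\perp$ has inverse $Y-Yz_jz_j^TY/(z_j^TYz_j)$. Therefore
$$\Phi(L\cap y_j^\perp,\beta')=\Phi(L,\beta')-\frac{z_j^TYM_LYz_j}{z_j^TYz_j}.$$
Averaged over all $j$, the numerator equals $\sum_i\mu_i'^2$ and the denominator equals $\sum_i\mu_i'\le2$. So for some $j$ with $z_j\neq0$, the fraction is at least $\frac12\sum_i\mu_i'^2$. This choice restores $\Phi\le1$. ∎

### D.2 Proof of Theorem 3

By Theorem 1, $B$ is a polytope.

*Step 1: a basis of edges with a large determinant.* Take a chain of faces $F_0\subset\dots\subset F_d=B$ with $\dim F_j=j$, and let $V_j$ be their face spaces. The edges of $F_j$ span $V_j$, so there is an edge direction $u_j\in V_j\setminus V_{j-1}$.

Some facet of $B$ contains $F_{j-1}$ but not $F_j$. Its unit normal $f$ is orthogonal to $V_{j-1}$ but not to $u_j$. By Lemma 2, $\operatorname{dist}(u_j,V_{j-1})\ge|\langle f,u_j\rangle|\ge1/G$. Thus
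$$|\det(u_1,\dots,u_d)|\ge G^{-d}.$$

*Step 2: removing correlations.* Let $T=\lfloor4\log_2G\rfloor+1$ and $k=\lfloor d/(2T)\rfloor$. We run at most $T$ rounds. Each round starts with a set $J\subseteq\{1,\dots,d\}$, initially the full set, and with the flat $W=\{u_j:j\notin J\}^\perp$. The unit vectors $y_j=P_Wu_j/\|P_Wu_j\|$, for $j\in J$, form a basis of $W$. Let $\Delta\le1$ be the volume of the parallelotope they span.

Apply Lemma 5 to these vectors, and remove the chosen indices from $J$. This gives the next set $J'$, with its flat $W'$ and volume $\Delta'$. Note that $|J'|\ge d-Tk\ge d/2$. The vectors $z_j=P_{W'}y_j$ satisfy
$$\sum_{j\in J'}\langle z_j,x\rangle^2\le\frac{2d}{k+2}\|x\|^2\le4T\|x\|^2\qquad\text{for all }x\in W'.\tag{4}$$
Moreover, $\Delta$ is the volume spanned by the removed unit vectors times the volume spanned by the $z_j$, $j\in J'$. Hence
$$\Delta\le\Delta'\prod_{j\in J'}\|z_j\|.$$

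Let $J^*=\{j\in J':\|z_j\|\ge1/2\}$, and stop if $|J^*|\ge d/4$. Otherwise, more than $d/4$ of the factors above are below $1/2$, so $\Delta'\ge2^{d/4}\Delta$. If this happened in all $T$ rounds, the final volume would be at least $2^{Td/4}G^{-d}>1$, which is impossible. So we stop in some round. Fix its $W'$, $J^*$ and $z_j$.

*Step 3: a large parallelotope of forces.* Let $f\in W'$ be a unit facet normal of $P_{W'}B$. Each $z_j$ is a positive multiple of $P_{W'}u_j$. For $j\in J^*$, Lemma 2 thus shows that $|\langle f,z_j\rangle|$ is either $0$ or at least $\|z_j\|/G\ge1/(2G)$. By (4),
$$\sum_{j\in J^*}|\langle f,z_j\rangle|\le2G\sum_{j\in J^*}\langle f,z_j\rangle^2\le8GT.$$
Within $W'$, the polytope $P_{W'}B$ is defined by the inequalities $\langle f,\cdot\rangle\le h(f)$ over all such $f$, and $h(f)\ge h_{\min}$. It therefore contains all the points $\frac{h_{\min}}{8GT}\sum_{j\in J^*}\pm z_j$. Consequently,
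$$h(x)\ge\frac{h_{\min}}{8GT}\sum_{j\in J^*}|\langle z_j,x\rangle|\qquad\text{for all }x\in W'.$$

*Step 4: averaging.* Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Then $\mathbb E\,h(g)=\bar h\,\mathbb E\|g\|\le\bar h\sqrt d$. Conditioning on $P_{W'}g$ and using Jensen's inequality gives
$$\bar h\sqrt d\;\ge\;\mathbb E\,h(P_{W'}g)\;\ge\;\frac{h_{\min}}{8GT}\cdot\frac d4\cdot\frac12\sqrt{\frac2\pi}.$$
Since $T\le4\log_2(2G)$ and $256\sqrt{\pi/2}<400$, the theorem follows. ∎

## E Proof of the upper bound on anisotropy

**Proof of Theorem 4.** Let $\ell=\log_2(2\gamma)$ and $D=\max\{1,\lfloor\gamma^2/(2\ell)\rfloor\}$. Then $\gamma^2/(4\ell)\le D\le\gamma^2\le d$. Split the coordinates into at most $2d/D$ blocks of size at most $D$. Let $h$ be the sum, over the blocks, of the sorted $\ell_1$ norms with weights
$$w_j=2^{-\lfloor\log_4j\rfloor}.$$
Each block uses at most $1+\log_4D\le\ell$ distinct weights.

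*Gain.* The loss, the tie-breaking rule and squared Euclidean distances all split over the blocks. So $\mathrm{Gain}(h)$ is at most the largest gain of a block. If $D=1$, this is $1$ by Theorem 1. Otherwise, Lemma 4 bounds it by $\sqrt{2\ell D}\le\gamma$.

*Anisotropy.* Let $x$ be supported on one block. Since $|x|_{(j)}\le\|x\|/\sqrt j\le w_j\|x\|$, we have $\|x\|^2\le\|x\|\,h_w(x)$. The weight $2^{-i}$ occurs at most $3\cdot4^i$ times, so $\|w\|^2\le3\ell$. Thus $\|x\|\le h_w(x)\le\sqrt{3\ell}\,\|x\|$ on each block. Summing over the blocks and using Cauchy–Schwarz, every $x\in\mathbb R^d$ satisfies
$$\|x\|\le h(x)\le\sqrt{\frac{6\ell d}{D}}\;\|x\|\le\frac{\sqrt{24}\,\ell\sqrt d}{\gamma}\,\|x\|.$$
Since $\sqrt{24}<5$, this proves the theorem. ∎
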